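# Robust Estimators That Preserve Bounded Jumps under Every Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** We study estimators which see one window of $N$ observations with independent, identically distributed errors of unknown distribution. The regression function equals $\theta$ at an unknown set of at least $\alpha N$ points, $\alpha>1/2$, and stays within a distance $B$ of $\theta$ at the other points. We construct an estimator which recovers $\theta$ under every error distribution, up to an offset that depends on the error distribution and on $N$ but not on the regression function. Uniformly over tight classes of error distributions, its error is at most
$$(1+o(1))\,\frac{\pi B\arcsin\rho}{2\log(1/\rho)\,\log\log N},\qquad \rho=\frac{1-\alpha}{\alpha}.$$
If the class contains a total variation neighborhood of a distribution with a density, then no estimator does better, not even in the constant. For such classes the order $1/\log\log N$ remains optimal when the regression function takes only two values in the window.

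**Key words** Robust Estimators, Jump Preservation, Unknown Error Distribution, Minimax Constant.

## 1 Introduction

Suppose that a function with jumps is observed with independent errors of distribution $P$, and write $P_\theta$ for $P$ shifted by $\theta$. A kernel estimator with rectangular kernel applies a location functional $\hat\theta$ to the observations in a window. Near a jump, a proportion $\alpha>1/2$ of the window lies at one level $\theta$ and the rest at another level $\theta+c$. Müller (2002) found the limit distribution of asymptotically linear estimators in this situation. Her result reduces consistency at the jump to the identity
$$\hat\theta\big(\alpha P_\theta+(1-\alpha)P_{\theta+c}\big)=\hat\theta(P_\theta),\tag{1}$$
which says that the estimator follows the majority. She observed that (1) is rare. It fails for the median, and she obtained it for least trimmed squares when $P$ has compact support and the jump is large.

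Arias-Castro and Donoho (2009) confirmed that, at a fixed noise level, the running median blurs jumps to the same order as the running mean. The known positive results restrict $P$. The M-smoother of Chu et al. (1998) preserves jumps which are large compared with the support of the errors (Hillebrand and Müller 2007). For symmetric $P$, the two levels in (1) can be estimated by the methods of Bordes et al. (2006) and Hunter et al. (2007). A minority with arbitrary levels is known as mean-shift contamination. For normal errors and a fixed minority proportion, Kotekal and Gao (2024) showed that the optimal error has order $(\log N)^{-1/2}$. Diakonikolas et al. (2026) treat more general error distributions which are known or can be sampled. These results leave open whether one estimator can follow the majority whatever $P$ is, and how accurately.

Here we answer both questions for bounded jumps. Such an estimator exists, and it needs no symmetry, no moments and no density. We determine the optimal error with its constant, also in the presence of a vanishing proportion of outliers. We then show that the same order is unavoidable for the two-level windows in (1) when the height and the proportion are unknown. The lower bounds use a long closed chain of error distributions. The chain converts an arbitrary estimator into a linear combination of cumulants with essentially the same accuracy, and such combinations can be studied by complex analysis.

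## 2 The model and the estimators

Fix $\alpha\in(\frac12,1)$ and $B>0$, and put
$$\rho=\frac{1-\alpha}{\alpha},\qquad \tau_0=\frac1B\log\frac1\rho .$$
Let $\mu=(\mu_1,\dots,\mu_N)$ be the values of the regression function in the window. We say that $\mu$ has *majority value* $\theta$ if $\mu_n=\theta$ for at least $\alpha N$ indices and $|\mu_n-\theta|\le B$ for all $n$. Such a $\mu$ is a *single jump* if it takes at most two values.

The errors $Z_1,\dots,Z_N$ are independent with distribution $P$. The observations $Y=(Y_1,\dots,Y_N)$ are any random variables with
$$|Y_n-\mu_n-Z_n|\le\varepsilon\quad\text{for all but at most }\varepsilon N\text{ indices},\tag{2}$$
where $\varepsilon=\varepsilon_N\to0$. The plain model has $\varepsilon=0$. A positive $\varepsilon$ admits outliers and a slope of the regression function. The windows of Müller (2002), for example, need $\varepsilon=O(N^{-1/2})$. We set
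$$L=\log\frac1{\varepsilon+1/N}.$$

Let $\mathcal P$ be a class of error distributions. We call $r>0$ *attainable* if there are an estimator $\hat\theta_N:\mathbb R^N\to\mathbb R$ and a function $b_N:\mathcal P\to\mathbb R$ such that
$$\Pr\big(|\hat\theta_N(Y)-\theta-b_N(P)|\le r\big)\ge\tfrac34\tag{3}$$
for all $P\in\mathcal P$, all $\theta$, all $\mu$ with majority value $\theta$, and all $Y$ satisfying (2). Let $R_N$ be the infimum of the attainable $r$. Let $R_N^{(1)}$ be the infimum when (3) is required only for single jumps.

The offset $b_N(P)$ is needed because an arbitrary distribution has no distinguished center. It plays the role of $\hat\theta(P)$ in (1). It is the same in all windows, so it cancels from every difference of estimated values. Thus (3) says that a window containing a jump gives nearly the same answer as a window without one.

The positions of the majority are unknown. An estimator which is symmetric in its arguments ignores positions anyway. Our lower bounds therefore apply to such estimators even if the majority always fills the left part of the window.

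We now define the estimator. Write $\varphi_F(t)=\int e^{itu}F(du)$ for a finite measure $F$. For an integer $k\ge20$ and $\tau>0$ set
$$\Phi(w)=\frac{2\tau}{\pi}\log\frac{1+w}{1-w},\qquad w_0=1-\frac{3\log k}{k},$$
and for $j=1,\dots,k$ set
$$w_j=\frac j{k^2},\qquad s_j=\Phi(w_j),\qquad \ell_j=\prod_{1\le l\le k,\ l\ne j}\frac{w_0-w_l}{w_j-w_l}.$$
With $m(F)$ the midpoint of the medians of $F$, define
$$\hat\theta_{k,\tau}(F)=m(F)+\frac{\sum_{j=1}^k\ell_j\operatorname{Arg}\big(e^{-is_jm(F)}\varphi_F(s_j)\big)}{\sum_{j=1}^k\ell_js_j}.\tag{4}$$
Here Arg is the principal argument and $\operatorname{Arg}0=0$. The denominator is positive by Lemma 1 below. The functional is translation equivariant, and we apply it to the empirical distribution $F_N$ of $Y$.

The phase of the observations is the phase of $P$ plus the phase of the distribution of the $\mu_n$. The latter differs from $\theta t$ by at most $\arcsin\rho$ at every frequency $t$. The estimator measures the phase at small frequencies and extrapolates it to a large one by a linear rule. By linearity, $P$ contributes only an additive constant.

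Several ingredients are known. Jin and Cai (2007) read a null location from high frequencies, and Delaigle and Hall (2016) use the phase to remove unknown symmetric errors. Gassiat et al. (2022) use analytic continuation from small frequencies for multivariate deconvolution with unknown noise. The logarithm of $\varphi_F$ for laws with an atom of mass above $1/2$ is familiar from quasi-infinite divisibility (Lindner et al. 2018).

## 3 Asymptotic behavior

We use two assumptions on $\mathcal P$.

A) There are $\sigma>0$ and $q>\frac12$ with $P([-\sigma,\sigma])\ge q$ for all $P\in\mathcal P$.

B) There are $\beta\ge0$, $\eta_*>0$ and a distribution $P_*$ with a Lebesgue density and a finite absolute moment of order $\beta$ such that $\mathcal P$ contains every distribution $P$ with $\int(1+|u|)^\beta\,|P-P_*|(du)\le\eta_*$.

Every tight class satisfies A), and in particular every single distribution does. Both assumptions hold for a small total variation neighborhood of the normal distribution, and for the class of all $P$ with $\int u^2P(du)\le1$.

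**Theorem 1** *Assume A). Let $k=k_N\to\infty$ with $k\log k=o(L)$, and let $0<\tau=\tau_N\le\tau_0$. Then for large $N$, with probability at least $1-5k\exp(-N^{1/3}/4)$,*
$$\big|\hat\theta_{k,\tau}(F_N)-\theta-\hat\theta_{k,\tau}(P)\big|\le(1+o(1))\,\frac{\pi\arcsin\rho}{2\tau\log k}.$$
*This holds uniformly in $P\in\mathcal P$, in $\mu$ with majority value $\theta$, and in $Y$ satisfying (2). If $P$ is symmetric about zero, then $\hat\theta_{k,\tau}(P)=0$ for large $N$.*

**Theorem 2** *Under A) and B),*
$$\lim_{N\to\infty}R_N\log L=\frac{\pi B\arcsin\rho}{2\log(1/\rho)}.$$
*The limit is attained by (4) with $\tau=\tau_0$ and $k=\lfloor L/(\log L)^2\rfloor$. Moreover, whenever errors $r_N\to0$ are attained with offsets $b_N$, we have $\sup_{P\in\mathcal P}|b_N(P)|\to\infty$.*

**Theorem 3** *Under A) and B) there is $c>0$ such that $c/\log L\le R_N^{(1)}\le R_N$ for large $N$.*

Theorem 1 yields an estimator which requires no knowledge of $P$, $\alpha$ or $B$. Take $k=\lfloor\sqrt{\log N}\rfloor$ and $\tau=(\log k)^{-1/2}$, and suppose that $\varepsilon$ decreases at least like a power of $N$. Then the error tends to zero for every $P$, every $\alpha>1/2$ and every $B$. The probability bound makes this simultaneous over polynomially many windows of size $N$. A bounded signal or image is thus recovered, up to one additive constant, at all points whose level holds a proportion $\alpha$ of their window. The last assertion of Theorem 2 shows that no estimator can keep this constant bounded uniformly in $P$.

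Theorems 2 and 3 give the price of this generality. For $\varepsilon=0$ we have $\log L=\log\log N$. An error $r$ then requires a window size which is doubly exponential in $1/r$, even for a single jump and even for nearly normal errors. For $\varepsilon\ge1/N$ we have $\log L\sim\log\log(1/\varepsilon)$, and Theorem 2 gives the asymptotically exact trade-off between resistance to outliers and preservation of jumps. The estimator (4) therefore marks a theoretical limit and is not meant for small windows.

The lower bounds do not cover methods which exploit the geometry of an edge or combine several windows. Nor do they cover classes of symmetric or exponentially decaying errors, which violate B). We have not determined the constant in Theorem 3.

## 4 Proofs of the theorems

We need seven lemmata. Throughout, $C$ denotes constants which do not depend on $N$, $r$ or the parameters $K$ and $T$ introduced below.

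**Lemma 1** *If $f(w)=\sum_{n\ge0}a_nw^n$ with $|a_n|\le1$, then $|f(w_0)-\sum_j\ell_jf(w_j)|\le4/k$. Moreover $\sum_j|\ell_j|\le k^{2k}$.*

*Proof* By Hermite's formula, the interpolation error equals
$$\frac1{2\pi i}\oint_{|\zeta|=1-1/k}\frac{f(\zeta)}{\zeta-w_0}\prod_{j=1}^k\frac{w_0-w_j}{\zeta-w_j}\,d\zeta .$$
On this circle $|f|\le k$ and $|\zeta-w_0|\ge1/k$. The product has modulus at most $w_0^k(1-1/k)^{-k}\le4k^{-3}$. The second assertion holds because the nodes are $k^{-2}$ apart. □

The next lemma is a version of the Steinitz lemma for nuclear spaces (Banaszczyk 1990). We give a direct proof, which combines a pigeonhole argument in the manner of Beck (1981) with the transference argument of Chobanyan (1994).

**Lemma 2** *There is an absolute constant $C_1\ge1$ with the following property. Let $x_1,\dots,x_m$ be real sequences with $|x_n(j)|\le1$ for all $j\ge1$ and $\sum_nx_n=0$. Then they can be ordered so that every partial sum $S$ satisfies $|S(j)|\le C_12^j$ for all $j$.*

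*Proof* Put $\|x\|=\sup_j2^{-j}|x(j)|$. We first show that, for any given order, there are signs such that all signed partial sums have norm at most $C_1$.

Let $n_p=10p^3$, so that $2^{n_p}>(4n_p)^{p^2}$. Consider $n_p$ sequences bounded by $a(j)$ in coordinate $j$. By the pigeonhole principle, two of their subset sums differ by at most $a(j)/2$ in every coordinate $j\le p^2$. Hence a nonempty subfamily has a signed sum bounded by $a(j)/2$ for $j\le p^2$ and by $n_pa(j)$ for $j>p^2$.

Take boxes numbered $1,2,\dots$, and put $x_1,x_2,\dots$ one at a time into box 1. Whenever box $p$ holds $n_p$ sequences, remove a subfamily as above and put its signed sum into box $p+1$. By induction, the sequences in box $p$ are bounded in coordinate $j$ by
$$2^{1-p}\prod_{l<\sqrt j}2n_l\le2^{1-p}(20j^{3/2})^{\sqrt j}.$$
At the end give the sign $+$ to everything in the boxes. This determines a sign for each $x_n$. The $n$-th signed partial sum is a signed sum of the contents of the boxes after step $n$. Its $j$-th coordinate is therefore at most $(20j^{3/2})^{\sqrt j}\sum_pn_p2^{1-p}\le C_12^j$ in absolute value.

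Now choose an order which minimizes the largest norm $M$ of a partial sum, and choose signs for it as above. List the terms with sign $+$ in their order, followed by the terms with sign $-$ in reverse order. Since the total is zero, each new partial sum is, up to sign, half the sum or half the difference of an old partial sum and a signed one. Thus $M\le(M+C_1)/2$. □

Consider power series $v(t)=\sum_{j\ge1}v_j(it)^j$ with real coefficients. Given $t_0>0$, put $t_1=2(t_0+1)$ and
$$\|v\|_{(a)}=\sup_j|v_j|(at_1)^j,\qquad a=1,2,4.$$
Cauchy's inequality gives $\|v\|_{(a)}\le\sup_{|t|\le at_1}|v(t)|$.

**Lemma 3** *Under B) there are $t_0,\eta_0>0$ and distributions $P^v\in\mathcal P$, indexed by the series $v$ with $\|v\|_{(1)}\le\eta_0$, with the following properties. The function $\varphi_{P^v}$ equals $\varphi_{P^0}e^v$ on $[-t_0,t_0]$ and vanishes elsewhere. The total variation distance of $P^v$ and $P^{v'}$ is at most $C\|v-v'\|_{(1)}$.*

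*Proof* Choose an integer $n$ with $2n>\beta+1$ and put $\omega(u)=(1+u^2)^{-n}$. The function
$$\Big(\frac{\sin^2u}{u^2}+\frac{\cos^2u}{(u-\pi/2)^2}\Big)^n$$
lies between two positive multiples of $\omega$ and has a compactly supported Fourier transform. Condition $P_*$ on a large compact interval and convolve it with a narrow rescaling of this function, normalized to a density. This gives a distribution $P^0$ within distance $\eta_*/2$ of $P_*$ in the sense of B). Its density $f_0$ lies between two positive multiples of $\omega$, and $\varphi_{P^0}$ vanishes outside some interval $[-t_0,t_0]$.

Let $\chi$ be smooth and even, equal to 1 on this interval and supported in $[-t_1/2,t_1/2]$. Suppose $\|v\|_{(1)},\|v'\|_{(1)}\le1$. Then $\chi(e^v-e^{v'})$ and its first $2n$ derivatives are bounded by $C\|v-v'\|_{(1)}$. So it is the Fourier transform of a real function $f$ with $|f|\le C\|v-v'\|_{(1)}\omega$. Since $\omega*\omega\le C\omega$, we get
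$$|f_0*f|\le C\|v-v'\|_{(1)}\,f_0 .$$
For $v'=0$ and small $\|v\|_{(1)}$, the function $f_0+f_0*f$ is thus the density of a distribution $P^v\in\mathcal P$ with the required transform. The same inequality gives the distance bound. □

From now on fix $\alpha'\in(\alpha,1)$ and put
$$\rho'=\frac{1-\alpha'}{\alpha'},\qquad\eta=\frac{\eta_0}{C_1},\qquad K=\lceil4L\rceil .$$
Let $\mathcal G_\theta$ be the set of distributions on $[\theta-B,\theta+B]$ with mass at least $\alpha'$ at $\theta$. A *move* is a pair $(v,g)$ with $\|v\|_{(4)}\le\eta$ such that
$$\varphi_G=e^v\varphi_{G'}\ \text{ on }[-t_0,t_0],\qquad g=\theta-\theta',$$
for some $G\in\mathcal G_\theta$ and $G'\in\mathcal G_{\theta'}$. The move is *simple* if $G$ and $G'$ each have at most two support points. Interchanging $G$ and $G'$ gives the move $(-v,-g)$.

**Lemma 4** *Assume B) and let $N$ be large. If $r$ is attainable, then there is a functional $\Lambda v=\sum_{j=1}^K\lambda_jv_j$ with real $\lambda_j$ such that*
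$$|\Lambda v-g|\le2r(1+1/K)\tag{5}$$
*for all moves. If (3) holds only for single jumps, the same is true for all simple moves.*

*Proof* Write $b(S)=b_N(P^S)$. All arguments of $b$ below satisfy $\|S\|_{(1)}\le\eta_0$.

a) For a move $(v,g)$ we have $P^S*G=P^{S+v}*G'$. A sample from this law can be generated with errors from $P^S$ and independent levels $\mu_n$ from $G$. By Chebyshev's inequality, $\mu$ has majority value $\theta$ with probability $1-o(1)$, uniformly in $G$. For a simple move it is then a single jump. Hence $\hat\theta_N$ lies within $r$ of $\theta+b(S)$ with probability greater than $1/2$. The same holds for $\theta'+b(S+v)$. The two events intersect, so
$$b(S+v)-b(S)\ge g-2r.\tag{6}$$

b) Suppose that $P^S$ and $P^{S'}$ have total variation distance at most $e^{-2L}$. Couple samples $Z,Z'$ from them so that $\Pr(Z_n\ne Z_n')\le e^{-2L}$. If they differ in more than $\varepsilon N$ places, then they differ in at least $Ne^{-L}/2$ places. By Markov's inequality this has probability at most $2e^{-L}$.

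Let $Y=Z$ on this event and $Y=Z'$ otherwise. Then $Y$ satisfies (2) with $\mu=0$ and errors $Z$. So $\hat\theta_N(Z')$ lies within $r$ of $b(S)$ with probability at least $3/4-2e^{-L}$, and within $r$ of $b(S')$ with probability at least $3/4$. Therefore
$$|b(S)-b(S')|\le2r.\tag{7}$$

c) Let $\mathcal C\subset\mathbb R^{K+1}$ be the convex hull of the points $(v_1,\dots,v_K,g)$ given by the moves under consideration. We claim that $(0,\bar g)\in\mathcal C$ implies $\bar g\le2r(1+1/K)$.

Represent $(0,\bar g)$ by moves $(v^l,g_l)$ with weights $p_l$, $l=1,\dots,J$. The first $K$ coefficients of $\bar v=\sum_lp_lv^l$ vanish, so $\|\bar v\|_{(2)}\le2^{-K}\eta$. Let $m\ge J2^K$ be a multiple of $K$, and take $\lfloor mp_l\rfloor$ copies of each $v^l$. Their sum $E$ satisfies
$$\|E\|_{(2)}\le(m2^{-K}+J)\eta\le2m2^{-K}\eta .$$
Add $m/K$ copies of $-KE/m$. Each has $\|\cdot\|_{(2)}$-norm at most $2K2^{-K}\eta\le\eta$, and the total is now zero.

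Apply Lemma 2 to the coordinates $v_j(2t_1)^j/\eta$. It orders these series so that all partial sums satisfy $\|S\|_{(1)}\le\eta_0$. The distributions $P^S$ then form a closed chain in $\mathcal P$. Inequality (6) applies to the steps $v^l$. Inequality (7) applies to the added steps, since $CK2^{-K}\le e^{-2L}$ for large $N$. The increments of $b$ add up to zero, whence
$$0\ge\sum_l\lfloor mp_l\rfloor(g_l-2r)-2rm/K .$$
Dividing by $m$ and letting $m\to\infty$ proves the claim.

d) The function $h(x)=\sup\{g:(x,g)\in\mathcal C\}$ is concave on a convex domain which is symmetric about 0. By c) and the symmetry of $\mathcal C$, it is finite. It thus has a supergradient $\Lambda$ at the relative interior point 0. So $g\le h(0)+\Lambda v$ for every move. Applying this also to $(-v,-g)$ gives (5). □

We extend $\Lambda$ by the same formula to all functions of $t$ analytic at 0, ignoring constant terms. Put
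$$U(z)=\Lambda\log(1-t/z)=-\sum_{j=1}^K\frac{\lambda_j}{j\,(iz)^j}.$$
Then $U'(z)=\Lambda\big((z-t)^{-1}\big)$, and comparing coefficients shows that
$$\Lambda f=\operatorname{Res}_{z=0}f(z)U'(z).\tag{8}$$

The next two lemmata supply moves. The first displaces a zero of $\varphi_G$ without changing the majority value.

**Lemma 5** *Let $\tau'>B^{-1}\log(1/\rho')$. There are $x_0>1$ and $c_1\in(0,1)$ such that $(v,0)$ is a move whenever*
$$v(t)=\log\frac{(1-t/z')(1+t/\bar z')}{(1-t/z)(1+t/\bar z)},\qquad|\operatorname{Re}z|\ge x_0,\quad|\operatorname{Im}z|\ge\tau',\quad|z'-z|\le c_1 .$$

*Proof* First let $\operatorname{Im}z=-\tau'$. Let $I$ be Lebesgue measure on $[0,B]$ and $\delta_u$ the unit mass at $u$. Consider
$$M'=\delta_0+\kappa I+p\,\delta_{u_0}.$$
Choose $u_0\in[B-2\pi/x_0,B]$ so that $e^{izu_0}$ points in the direction opposite to $1+\kappa\varphi_I(z)$, and put $p=|1+\kappa\varphi_I(z)|e^{-\tau'u_0}$. Then $\varphi_{M'}(z)=0$. Since $e^{-\tau'B}<\rho'$, we can fix $\kappa>0$ small and $x_0$ large so that $p+2\kappa B\le\rho'$ for all such $z$.

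Because $\varphi_{M'}(z)=0$, Fubini's theorem gives
$$\frac{\varphi_{M'}(t)}{t-z}=\int_0^Be^{its}f(s)\,ds,\qquad f(s)=i\int_{(s,B]}e^{iz(u-s)}M'(du),$$
and $|f|\le e^{\tau'B}$. Moreover
$$\frac{(t-z')(t+\bar z')}{(t-z)(t+\bar z)}=1+\frac a{t-z}-\frac{\bar a}{t+\bar z},\qquad a=\frac{(z-z')(z+\bar z')}{z+\bar z},$$
with $|a|\le2c_1$. This rational function is therefore $\varphi_M/\varphi_{M'}$ for $M=M'+2\operatorname{Re}(af)\,I$. If $4c_1e^{\tau'B}\le\kappa$, then $M$ is nonnegative, with mass 1 at 0 and mass at most $\rho'$ elsewhere. After normalization, $M$ and $M'$ belong to $\mathcal G_0$ and their transforms have ratio $e^v$.

If $\operatorname{Im}z=-\tau'-y$ with $y>0$, carry out this construction for $z+iy$ and $z'+iy$, and multiply both measures by $e^{-yu}$. This replaces $t$ by $t+iy$ and only reduces the mass away from 0. For $\operatorname{Im}z>0$, reflect the measures constructed for $-z$ and $-z'$.

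Finally, if $x_0\ge8t_1+1$, then $|v|\le2c_1$ on $|t|\le4t_1$. So it remains to require $2c_1\le\eta$. □

The second move changes the majority value but hardly changes the transform. It rests on a trigonometric series familiar from inequalities of Bernstein type (see Boas 1954, Chapter 11).

**Lemma 6** *Fix $0<a<\arcsin\rho'$ and $A\ge4t_1$. For large $T$ there is a move $(v,2d)$ with $d=a/(T+\sqrt T)$ such that $v$ is analytic and $|v|\le CT^{-2}$ on*
$$X=\{x+iy:|x|\le A\}\cup\{x+iy:|x|\le T,\ |y|\le A\}.$$

*Proof* For $j\ge0$ let $\omega_j=(j+\frac12)\pi$ and $p_j=2a\cos a/(\omega_j^2-\nobreak a^2)>0$. Then
$$\sin(at)=\sum_{j\ge0}(-1)^jp_j\sin(\omega_jt),\qquad|t|\le1 .$$
Indeed, this is the absolutely convergent Fourier series of the extension of $\sin(at)$ by reflection at $\pm1$. At $t=1$ it gives $\sum_jp_j=\sin a$. With $T'=T+\sqrt T$ put
$$M_0=\delta_d+\sum_{j\ge0}p_j\,\delta_{(-1)^{j+1}\omega_j/T'},\qquad S(s)=\int\sin(su)\,M_0(du).$$
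Then $S=0$ on $[-T',T']$ and $|S|\le2$ on $\mathbb R$.

Choose $\kappa>0$ with $\sin a+2\kappa\le\rho'$. Choose $0<h\le B/2$ with $hA\le1$ and $\rho'e^{2hA}<1$. Let $\psi$ be smooth and even, with $0\le\psi\le1$, equal to 1 near 0 and supported in $[-h,h]$. Put
$$M=\psi M_0+\kappa(\delta_h+\delta_{-h}).$$
For large $T$ the normalization of $M$ lies in $\mathcal G_d$, and its reflection lies in $\mathcal G_{-d}$.

The transform $\hat\psi(\zeta)=\int\psi(u)e^{i\zeta u}du$ satisfies $|\hat\psi(\zeta)|\le Ce^{h|\operatorname{Im}\zeta|}|\zeta|^{-5}$. For $t=x+iy$ with $|x|\le T$, Fourier inversion yields
$$|\varphi_M(t)-\varphi_M(-t)|=\frac1\pi\Big|\int_{|s|>T'}\hat\psi(t-s)S(s)\,ds\Big|\le Ce^{h|y|}T^{-2}.$$
For $|x|\le A$ we have $\operatorname{Re}\varphi_M(t)\ge\kappa\cos(1)\,e^{h|y|}$. For $|y|\le A$ we have $|\varphi_M(t)|\ge e^{-hA}-\rho'e^{hA}>0$. Hence $\varphi_M(t)/\varphi_M(-t)=1+O(T^{-2})$ on $X$. Let $v$ be the principal logarithm of this ratio. Since $X$ contains the disc $|t|\le4t_1$, we have $\|v\|_{(4)}\le CT^{-2}\le\eta$. □

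For single jumps the zeros of $\varphi_G$ form an arithmetic progression and cannot be moved one at a time. In the last lemma we separate them with a differential operator.

**Lemma 7** *Fix $p_0,c_0\in(0,1)$. Let $\Lambda v=\sum_{j=1}^K\lambda_jv_j$ satisfy*
$$|\Lambda\log(1-p+pe^{ict})|\le1\qquad\text{for }0\le p\le p_0,\ |c|\le c_0 .\tag{9}$$
*Then $|\lambda_1|\le C\log K$ for large $K$.*

*Proof* Put $s_0=\pi/c_0$ and $\gamma=\pi^{-1}\log(1/p_0)$.

a) The expression in (9) is a polynomial of degree at most $K$ in each of $p$ and $c$. It is bounded by 1 on a fixed rectangle, so its coefficients are bounded by $C^K$. The coefficient of $pc^j$ is $\lambda_j/j!$. Thus for large $K$,
$$|U(z)|\le e^{K^2}\qquad\text{for }|z|\ge s_0 .\tag{10}$$

b) For $s\ge s_0$ and $|y|\ge\gamma s$, take $c=-\operatorname{sign}(y)\pi/s$ and $p/(1-p)=e^{-\pi|y|/s}$. Then (9) says that
$$V(s,y)=\Lambda\log\big(1+e^{ic(t-iy)}\big)$$
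satisfies $|V|\le1$. By the partial fraction expansion of $1/\cos^2$, the second $y$-derivative of this logarithm is $\sum_{j\text{ odd}}(js+iy-t)^{-2}$. Hence
$$\partial_y^2V(s,y)=-\sum_{j\text{ odd}}U''(js+iy).\tag{11}$$
The series may be differentiated termwise, because $U$ is a polynomial in $1/z$.

c) We claim that there are constants $A,m_*\ge1$, depending only on $\gamma$, with the following property. Let $m\ge m_*$ and $\varrho\ge s_0$, and suppose that $|U|\le e^m$ on $|z|\ge\varrho$. Then
$$|U|\le e^{m/2}\ \text{ on }|z|\ge\varrho':=\varrho+(A+1)h,\qquad\text{where }h=\max(s_0,\varrho m^{-1/10}).\tag{12}$$

To prove this, put
$$Q=\{z:|\operatorname{Re}z|\ge2h,\ |\operatorname{Im}z|\ge(7\gamma+1)h\}.$$
The complement of $Q$ consists of two strips of width $O(h)$. Fix $A$ so that every circle of radius $Ah$ has at most one fifth of its length outside $Q$. Let $\nu$ be the smallest odd integer with $\nu^\nu\ge e^m$, and let $n=\nu-2$. Then $\nu\sim m/\log m$. As $1\le\varrho/h\le m^{1/10}$, we have $nh\ge(2A+2)\varrho$ for large $m$. Define
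$$F=\varrho^\nu U^{(\nu)}/\nu!\,.$$

Let $z\in Q$ with $|z|\le nh$. Choose an odd integer $l$ with $\operatorname{Re}z/l\in[2h,6h]$, so that $|l|\le n$. Consider
$$D=\partial_y^2\prod_{l'}\frac{\partial_s+il'\partial_y}{l-l'},$$
where $l'$ runs through the $n$ odd integers with $|l'|\le n$ and $l'\ne l$. The operator $\partial_s+il'\partial_y$ maps $f(js+iy)$ to $(j-l')f'(js+iy)$ for analytic $f$. Also $\prod_{l'}|l-l'|=2^nb!(n-b)!\ge n!$, where $b$ counts the $l'<l$. Thus (11) gives
$$-DV(s,y)=U^{(\nu)}(ls+iy)+\sum_{j\text{ odd},\,|j|>n}a_jU^{(\nu)}(js+iy),\qquad|a_j|\le\frac{(2|j|)^n}{n!}.\tag{13}$$

Use $\zeta=ls+iy$ as the variable. On the disc $|\zeta-z|\le h$ we have $h\le s\le7h$ and $|y|\ge\gamma s$, so $|V|\le1$ there. Let $\phi$ be the $\nu$-fold convolution of a fixed smooth radial probability density, rescaled to have support of radius $h/\nu$. Its partial derivatives of order $\nu$ have $L^1$-norm at most $(C\nu/h)^\nu$. We integrate (13) against $\phi(\zeta-z)$ and consider the three terms.

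In the real coordinates of $\zeta$, the absolute coefficients of $D$ add up to at most $(2n)^n/n!\le(2e)^n$. After integration by parts, the left side is therefore bounded by $(C\nu/h)^\nu$. By the mean value property, the first term on the right becomes $U^{(\nu)}(z)$. In the remaining terms $|js+iy|\ge|j|h\ge2\varrho$, so Cauchy's inequality gives
$$|U^{(\nu)}(js+iy)|\le\nu!\,e^m\big(2/(|j|h)\big)^\nu .$$
Their total is at most $e^m(C/h)^\nu$. All constants here are absolute. Hence, for large $m$,
$$|F(z)|\le(C\varrho/h)^\nu(1+e^m\nu^{-\nu})\le e^{m/5}\qquad(z\in Q,\ |z|\le nh).$$
Cauchy's inequality also gives
$$|F(z)|\le e^m(\varrho/h)^\nu\le e^{6m/5}\qquad(|z|\ge\varrho+h).$$

Now let $|z|=\varrho'$. The circle of radius $Ah$ about $z$ lies in the annulus $\varrho+h\le|\zeta|\le nh$. Since $\log|F|$ is subharmonic away from 0,
$$\log|F(z)|\le\frac45\cdot\frac m5+\frac15\cdot\frac{6m}5=\frac{2m}5 .$$
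Write $U=\sum_ju_jz^{-j}$. The coefficient of $z^{-j-\nu}$ in $F$ is $-u_j\varrho^\nu\binom{j+\nu-1}{\nu}$. Cauchy's inequality on $|z|=\varrho'$ thus yields
$$\sum_j|u_j|\varrho'^{\,-j}\le e^{2m/5}\Big(\frac{\varrho'}{\varrho}\Big)^\nu\sum_{j\ge1}\binom{j+\nu-1}{\nu}^{-1}\le2(A+2)^\nu e^{2m/5}.$$
For large $m$ this is at most $e^{m/2}$, which proves (12).

d) Start from (10) and apply (12) with $m_j=2^{-j}K^2$, $j=0,1,\dots$, as long as $m_j\ge m_*$. There are $O(\log K)$ steps, and the radii satisfy
$$\varrho_{j+1}\le\big(1+(A+1)m_j^{-1/10}\big)\varrho_j+(A+1)s_0 .$$
The sum of the $m_j^{-1/10}$ is bounded independently of $K$. So the last radius $\varrho$ is $O(\log K)$, and $|U|\le e^{m_*}$ on $|z|\ge\varrho$. Cauchy's inequality gives $|\lambda_1|\le\varrho e^{m_*}$. □

**Proof of Theorem 1** By equivariance assume $\theta=0$. The empirical distribution of the $\mu_n$ has the form $G=\alpha\delta_0+(1-\alpha)H$, where $H$ is a distribution on $[-B,B]$. By Hoeffding's inequality and (2), the following holds with the stated probability:
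$$|m(F_N)|\le\sigma+B+1,\qquad\max_j|\varphi_{F_N}(s_j)-\varphi_P(s_j)\varphi_G(s_j)|\le N^{-1/3}+3\varepsilon\le4e^{-L/3}.$$

Since $\max_js_j\to0$, the numbers $\varphi_G(s_j)$ tend to 1 uniformly, and A) bounds $\operatorname{Re}\varphi_P(s_j)$ below by a positive constant. The argument is additive for products of two numbers with positive real part. It is Lipschitz where the real part is bounded away from zero. Hence the medians cancel in (4). With Lemma 1 we obtain
$$\hat\theta_{k,\tau}(F_N)-\hat\theta_{k,\tau}(P)=\frac{\sum_j\ell_j\operatorname{Arg}\varphi_G(s_j)+O(k^{2k}e^{-L/3})}{\sum_j\ell_js_j}.\tag{14}$$
The remainder tends to zero because $k\log k=o(L)$.

In the strip $|\operatorname{Im}t|<\tau$ we have $|\rho\varphi_H(t)|<1$. So
$$g(t)=\frac1{2i}\Big(\log\big(1+\rho\varphi_H(t)\big)-\log\big(1+\rho\varphi_H(-t)\big)\Big)$$
is analytic there, with $g(0)=0$ and $|\operatorname{Re}g|\le\pi/2$. For real $t$ it equals $\operatorname{Arg}\varphi_G(t)$, and $|g(t)|\le\arcsin\rho$.

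The function $\Phi$ maps the unit disc onto this strip. Thus the Taylor coefficients of $g\circ\Phi$ are bounded by $\pi$. Those of $\Phi$ are bounded by $4\tau/\pi$. Lemma 1 gives
$$\Big|\sum_j\ell_jg(s_j)\Big|\le\arcsin\rho+\frac{4\pi}k,\qquad\sum_j\ell_js_j=\Phi(w_0)+O(\tau/k)=(1+o(1))\frac{2\tau}\pi\log k .$$
Inserting these in (14) proves the bound. For symmetric $P$ we have $m(P)=0$ and $\varphi_P(s_j)>0$, so the offset vanishes. □

**Proof of Theorem 2** The upper bound is Theorem 1 with the stated $k$ and $\tau$, since $\log k\sim\log L$.

For the lower bound let $r$ be attainable. Take $\Lambda$ from Lemma 4 and $\tau',x_0,c_1$ from Lemma 5. The moves of Lemma 5 satisfy $\Lambda v=2\operatorname{Re}(U(z')-U(z))$. By (5), the real part of $U-U(z)$ is bounded by $2r$ on the disc of radius $c_1$ about $z$. Therefore
$$|U'(z)|\le4r/c_1\qquad\text{whenever }|\operatorname{Re}z|\ge x_0\text{ and }|\operatorname{Im}z|\ge\tau'.\tag{15}$$

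On the unit disc consider
$$\Psi(w)=\frac{2\tau'}\pi\log\frac{1+w}{1-w}+\frac{4x_0}\pi\arctan w .$$
Its derivative has positive real part, so $\Psi$ is injective, and $\Psi(0)=0$. Let $|w|=1$ and $w^4\ne1$. The real parts of both summands have the sign of $\operatorname{Re}w$, and that of the second is $\pm x_0$. Their imaginary parts have the sign of $\operatorname{Im}w$, and that of the first is $\pm\tau'$. Thus (15) applies at $\Psi(w)$.

As $w$ approaches one of the four remaining points, $\Psi(w)\to\infty$ and $U'(\Psi(w))\to0$. So $w^{K+1}U'(\Psi(w))$ is analytic in the disc and continuous on its closure. By the maximum principle it is bounded by $4r/c_1$. It follows that
$$|U'|\le Cr\qquad\text{on }\Gamma=\Psi(\{|w|=1-1/K\}).$$
Since $|\Psi'(w)|\le C/|1-w^4|$, the curve $\Gamma$ has length $O(\log K)$.

Put $T=\frac{2\tau'}\pi\log(2K)+x_0$. Then $|\operatorname{Re}\Psi|\le T$ for $|w|\le1-1/K$. Moreover $\operatorname{Re}\Psi$ is bounded where $|\operatorname{Re}w|\le2^{-1/2}$, and $\operatorname{Im}\Psi$ is bounded where $|\operatorname{Im}w|\le2^{-1/2}$. So $\Gamma$ and its interior lie in the set $X$ of Lemma 6, for some $A$ independent of $N$. For the move $(v,2d)$ of that lemma, (8) gives
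$$|\Lambda v|=\frac1{2\pi}\Big|\oint_\Gamma v(z)U'(z)\,dz\Big|\le CrT^{-2}\log K=o(1)\,r .$$
Now (5) yields $d\le(1+o(1))r$. As $\log K\sim\log L$, we conclude that
$$\liminf_{N\to\infty}R_N\log L\ge\frac{\pi a}{2\tau'}.$$
Letting $a\uparrow\arcsin\rho'$, $\tau'\downarrow B^{-1}\log(1/\rho')$ and $\alpha'\downarrow\alpha$ gives the constant.

For the last assertion fix a large $T$, independent of $N$, and take the move $(v,2d)$ of Lemma 6. There is an integer $n$ of order $T^2$ with $\|nv\|_{(1)}\le\eta_0$. Applying (6) along $0,v,\dots,nv$ gives
$$b_N(P^{nv})-b_N(P^0)\ge n(2d-2r_N)\longrightarrow2nd .$$
The limit is of order $T$, and $T$ is arbitrarily large. □

**Proof of Theorem 3** The inequality $R_N^{(1)}\le R_N$ holds by definition. Suppose that (3) holds for single jumps, and take $\Lambda$ from Lemma 4. Let $p_0=1-\alpha'$, and choose $0<c_0<\min(1,B)$ so small that the series below have $\|\cdot\|_{(4)}$-norm at most $\eta$.

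With $G=(1-p)\delta_0+p\delta_c$ and $G'=\delta_0$, the pair $(\log(1-p+pe^{ict}),0)$ is a simple move for $0\le p\le p_0$ and $|c|\le c_0$. By (5), the functional $\Lambda/(3r)$ satisfies (9). Lemma 7 gives $|\lambda_1|\le Cr\log K$.

With $G=\delta_{c_0}$ and $G'=\delta_0$, the pair $(ic_0t,c_0)$ is also a simple move. Hence $|c_0\lambda_1-c_0|\le3r$. Together these inequalities give
$$1\le3r/c_0+Cr\log K ,$$
and so $r\ge c/\log L$ for some $c>0$ and all large $N$. □
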